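# Overlap Suffices: Distributed Training of Linear Predictors on Biased Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The communication guarantees of mini-batch SDCA and CoCoA+ grow with the spectral norm of the data. We show that overlap between the machines removes this dependence, even when their data are far from identically distributed. Let $n$ examples be placed independently on $C$ machines, with unknown probabilities that depend arbitrarily on features and labels. Suppose that for one machine these probabilities are within a constant factor of $1/C$. Then regularized loss minimization with any smooth convex loss and condition number $\kappa$ takes $\tilde O(1+\sqrt{\kappa C/n})$ rounds, the rate known for unbiased placement. For the hinge loss, the optimal statistical rate is reached in $\tilde O(\sqrt C)$ rounds, or with linear speedup in $\tilde O(C)$ rounds. For a class of methods that includes the standard ones, we prove a matching lower bound, and we show that without overlap polynomially many rounds are necessary.

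## 1 Introduction

Takáč, Richtárik and Srebro [1] proved that mini-batch SDCA with batch size $b$ needs $\tilde O(n/b+\kappa/b+\kappa\sigma^2)$ rounds, however the data are divided equally among the machines. Here $\kappa$ is the condition number and $\sigma^2$ is the spectral norm of the data. Larger batches do not reduce the last term. Acceleration lowers it to $\sqrt{\kappa\sigma^2}$, and for least squares $\kappa^{1/3}$ is possible [5], but both bounds are polynomial. Local computation ought to help, yet the same authors observed that the guarantee for CoCoA+ [3] is no better than theirs. For which partitions can local computation remove the spectral norm?

The two extreme cases are understood. When every machine holds uniformly sampled data, distributed SVRG with acceleration needs $\tilde O(1+\sqrt{\kappa C/n})$ rounds [6]. Its analysis relies on unbiased local stochastic gradients. For adversarial partitions there are polynomial lower bounds [7].

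Between these cases, the usual assumption is that local and global Hessians differ by at most $\Delta$ in norm, which gives $\tilde O(1+\sqrt{\Delta/\lambda})$ rounds [7, 8]. First-order versions of this assumption are examined in [9]. A mild bias already makes $\Delta$ as large as the smoothness constant. Take the square loss with $x_i=1$ for half of the examples and $x_i=0$ for the rest. A machine that receives the first kind twice as often has curvature $2/3$ instead of $1/2$, however much data it holds.

We prove that any bias of bounded ratio is harmless. The bias is unknown and is never estimated. It need not be a smooth function of the features, and it may depend on the labels. We make no distributional or third-derivative assumption, and the dimension enters only through a logarithm. If some examples have too small a chance of reaching the relevant machine, we pay for the spectral norm of those examples only.

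Our method takes mirror steps whose reference function is a local loss, as in DANE and its successors [10, 12], and it solves each step by SDCA. For the square loss, matrix concentration shows at once that a biased sample is a good preconditioner. For other losses, earlier analyses control the Hessians uniformly over the iterates, which requires extra regularity and larger samples [11, 12]. We replace uniform control by a *multiplicative* leave-one-out inequality (Lemma 2), which is our main new tool. Leave-one-out arguments go back to [14], and an additive version was used for mini-batch proximal steps in [15]. Our outer loop combines proximal acceleration [4] with the reuse of one sample across accurately solved subproblems [16], through random rounding as in [17].

Finally, we give lower bounds by the chain technique of [6, 7]. Together with the upper bound they yield a dichotomy. If examples come in finitely many types, then polylogarithmically many rounds suffice exactly when some machine can receive every type.

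## 2 Setup and Preliminaries

The data are fixed vectors $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, and convex losses $\phi_i\ge0$ with $\phi_i(0)\le1$. Write $f_i(w)=\phi_i(x_i^Tw)$. The primal and dual objectives are

$$\mathcal P(w)=\frac1n\sum_i f_i(w)+\frac\lambda2\|w\|^2,\qquad 
\mathcal D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w_\alpha\|^2, \tag{P}$$

where $w_\alpha=\frac1{\lambda n}\sum_i\alpha_ix_i$. Let $w^*$ minimize $\mathcal P$. Put $\sigma^2=\|\frac1n\sum_ix_ix_i^T\|$, which agrees with the quantity in [1] for unit vectors.

**Losses.** Either every $\phi_i'$ is $(1/\gamma)$-Lipschitz, and then $\kappa=1/(\lambda\gamma)$, or every $\phi_i$ is $L$-Lipschitz.

**Rounds.** In one round, each machine contributes a vector in $\mathbb R^d$ and all machines learn the sum. The machines share a random seed. Time is counted in vector operations, and one SDCA step costs $O(1)$ of them.

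**Placements.** Example $i$ is stored on exactly one machine. It goes to machine $c$ with probability $\pi_{c,i}$, independently of the other examples. A fixed partition is the case $\pi_{c,i}\in\{0,1\}$.

**Definition 1 (Coverage).** Let $A$ be a nonempty set of machines, called *leads*. Let $1/n\le p\le1$, let $B\ge1$ be an integer, and let $\sigma_0^2\le1$. A placement has *$(p,B,\sigma_0^2)$-coverage on $A$* if

1. every row and every column of the matrix $(\pi_{c,i})_{c\in A,\,i\le n}$ has mean at most $Bp$, and
2. the set $O=\{i:\pi_{c,i}<p\text{ for some }c\in A\}$ satisfies $\|\frac1n\sum_{i\in O}x_ix_i^T\|\le\sigma_0^2$.

The basic case is $A=\{1\}$ with $p\le\pi_{1,i}\le Bp$ for all $i$, so that $\sigma_0=0$. The algorithm is given $A,p,B,\sigma_0$, but not the $\pi_{c,i}$. Let $\iota=0$ if $|A|=1$ and $\iota=1$ otherwise. In our bounds, $\sigma^2$ is replaced by

$$\bar\sigma^2=\frac{\sigma_0^2}{B}+\frac{B}{np}+\iota\sqrt{\frac Bn}. \tag{1}$$

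## 3 Lead-Machine SDCA

In Sections 3 and 4 the losses are smooth. For a differentiable convex function $\psi$, let
$$D_\psi(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle .$$

Given an integer $K\ge1$, set $T=48BK$ and $\xi=1/(1152Bn^3)$. Set $\theta=\frac1{2T}$ if $\iota=0$, and $\theta=\min\{\frac1{2T},\frac1{p\sqrt{nT}}\}$ if $\iota=1$. Then let

$$\omega=\frac4{n\theta p},\qquad 
\ell=\lambda+\frac1\gamma\Big(\frac{\sigma_0^2}B+\frac{576}{n\theta p}+6\iota\theta pT\Big),\qquad 
\nu=\lambda+\ell,\qquad \mu=4B\nu. \tag{2}$$

The inner method approximates the minimizer $\operatorname{prox}(y)$ of the $\nu$-strongly convex function $F(w)=\mathcal P(w)+\frac\ell2\|w-y\|^2$.

> **Algorithm 1: $\mathrm{Solve}(y)$**
>
> Mark all examples unused and set $w_0=y$. Repeat the following *epoch* $K$ times, then return $w_0$.
>
> 1. Draw a lead uniformly from $A$.
> 2. For $t=0,\dots,48B-1$:
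>    - Compute $g=\nabla F(w_t)$ by summing over the machines.
>    - The lead puts each of its unused examples into $S_t$ independently with probability $\theta$. With $U_t$ the set of its own used examples, it forms
>      $$h_t=\omega\sum_{i\in S_t}f_i+\frac2n\sum_{i\in U_t}f_i+\frac\mu2\|\cdot\|^2 .$$
>    - The lead runs $|S_t\cup U_t|\lceil4\ln(1/\xi)\rceil$ SDCA steps, from the zero dual vector, on
>      $$\min_w\ \langle g,w\rangle+D_{h_t}(w,w_t). \tag{3}$$
>      It broadcasts the result as $w_{t+1}$ and marks $S_t$ used.
> 3. Replace $w_0$ by a uniformly random one of $w_0,\dots,w_{48B-1}$.

An iteration takes two rounds. Every machine makes one pass over its data, and the lead makes $O(\log(2nB))$ further passes.

The outer method minimizes the envelope $E(y)=\min_w\{\mathcal P(w)+\frac\ell2\|w-y\|^2\}$, whose gradient is $\ell(y-\operatorname{prox}(y))$. It takes an integer $J$ and a bound $r_0\ge\|w^*\|$. Our assumptions allow $r_0=\sqrt{2/\lambda}$.

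> **Algorithm 2: Lead-Machine SDCA**
>
> Set $R=\lceil12\sqrt{\ell/\lambda}\rceil$, $\tau=\lambda2^{-J}r_0/(160\,\ell\sqrt d)$ and $w=0$.
>
> For $j=0,\dots,J-1$, run $R$ steps of the accelerated scheme of Lemma 10, with $V=\ell\tau\sqrt d$, on the ball of radius $2^{-j}r_0$ about $w$. Replace $w$ by the result.
>
> At each query point $y$, draw a fresh $\upsilon$ uniformly from $[0,1)$ and use the gradient estimate $\ell\big(y-\tau\lfloor\mathrm{Solve}(y)/\tau+\upsilon\mathbf 1\rfloor\big)$. The floor is taken in each coordinate.

With high probability, the rounding erases all dependence of the query points on the placement. This lets every call to Solve use the same local data.

## 4 Stability of the Mirror Step

### 4.1 Motivation

Let $z$ minimize $F$, and let $u$ be the current iterate. For a convex function $\psi$, define

$$Q_\psi(v)=D_\psi(z,v)+D_\psi(v,u)=D_\psi(z,u)+\langle\nabla\psi(v)-\nabla\psi(u),\,v-z\rangle . \tag{4}$$

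This quantity is nonnegative and linear in $\psi$. An exact mirror step $v$ with reference function $h$ satisfies $\nabla h(v)-\nabla h(u)=-\nabla F(u)$. Also
$$-\langle\nabla F(u),v-z\rangle=D_F(v,u)-D_F(z,u)-(F(v)-F(z)).$$
Since $F(v)\ge F(z)$, we obtain

$$Q_h(v)\le D_h(z,u)-D_F(z,u)+D_F(v,u). \tag{5}$$

This is the standard inequality for relatively smooth minimization [13]. It gives linear convergence if $h-F$ and $MF-h$ are convex for some $M$.

In the basic case of Definition 1, the *expected* reference function $\bar h$ has both properties. But $\bar h$ involves all examples and the unknown probabilities, so no machine can use it. The sampled function $h$ need not have these properties, because at some points the curvature may come entirely from examples that the sample missed. We therefore compare $Q_h$ and $Q_{\bar h}$ only at the point $v$, which itself depends on the sample.

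### 4.2 A Leave-One-Out Bound

**Lemma 2.** *Fix $z,u,g\in\mathbb R^d$. Let $h=\sum_ia_if_i+\frac\mu2\|\cdot\|^2$, where the $a_i\ge0$ are independent and each is either constant or $\{0,\omega\}$-valued. Let $\bar h=\mathbb Eh$, and let $v$ minimize $\langle g,\cdot\rangle+D_h(\cdot,u)$. If $\eta:=\omega/(\mu\gamma)\le1/2$, then*
$$\mathbb E\,Q_{\bar h}(v)\le(1+4\eta)\,\mathbb E\,Q_h(v).$$

*Proof.* Fix an index $i$ with random $a_i$, and condition on all other weights. Let $v_1$ and $v_0$ be the minimizers for $a_i=\omega$ and $a_i=0$. Let $\Psi$ be the objective for $a_i=0$, and put $\delta=\phi_i'(x_i^Tv_1)-\phi_i'(x_i^Tu)$.

The optimality conditions are $\nabla\Psi(v_0)=0$ and $\nabla\Psi(v_1)=-\omega\delta x_i$. Strong convexity gives
$$\mu\|v_0-v_1\|^2\le\omega\delta\,x_i^T(v_0-v_1).$$
Hence $x_i^T(v_0-v_1)=s\delta$ for some $s\in[0,\omega/\mu]$. Since $\phi_i'$ is nondecreasing and $(1/\gamma)$-Lipschitz, there is $s'\in[0,\eta]$ with
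$$\phi_i'(x_i^Tv_0)-\phi_i'(x_i^Tu)=(1+s')\delta .$$
By (4) and $D_{f_i}(z,u)\ge0$,
$$Q_{f_i}(v_0)=D_{f_i}(z,u)+(1+s')\,\delta\,\big(x_i^T(v_1-z)+s\delta\big)\le(1+s')\big(Q_{f_i}(v_1)+s\delta^2\big).$$
Smoothness and convexity of $\phi_i$ give $\delta^2\le\frac2\gamma D_{f_i}(v_1,u)\le\frac2\gamma Q_{f_i}(v_1)$. Therefore
$$Q_{f_i}(v_0)\le(1+\eta)(1+2\eta)\,Q_{f_i}(v_1)\le(1+4\eta)\,Q_{f_i}(v_1).$$

The point $v_1$ does not depend on $a_i$, and it equals $v$ whenever $a_i\ne0$. So
$$\mathbb E[a_i]\,\mathbb E Q_{f_i}(v)\le(1+4\eta)\,\mathbb E[a_i]\,\mathbb EQ_{f_i}(v_1)=(1+4\eta)\,\mathbb E[a_iQ_{f_i}(v)].$$
Sum over $i$. The deterministic parts of $h$ contribute the same nonnegative amount to $Q_h$ and $Q_{\bar h}$. ∎

The proof uses linear prediction at one point. Deleting an example multiplies its gradient increment by a *scalar* close to one. The error is therefore proportional to $Q$ itself.

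### 4.3 Progress of the Inner Method

**Lemma 3.** *Assume $(p,B,\sigma_0^2)$-coverage, fix $y$, and let $z=\operatorname{prox}(y)$. There is an event $G$ with $\mathbb P(G)\ge1-2^{-K}$ such that*
$$\mathbb E\big[\mathbf 1_G\,\|\mathrm{Solve}(y)-z\|^2\big]\le2n\,2^{-K}\|y-z\|^2 .$$

## 5 Convergence Guarantees

Probabilities are taken over the placement and the coins of the algorithm, and $\epsilon,\delta\in(0,1)$. The remaining proofs are in Appendix B.

**Theorem 4 (Smooth loss).** *Suppose that the losses are $(1/\gamma)$-smooth and the placement has $(p,B,\sigma_0^2)$-coverage. Let $\Xi=2ndB(1+\kappa)/(\epsilon\delta)$. For suitable $J,K=O(\log\Xi)$, Algorithm 2 stops after*
$$O\Big(B\sqrt{1+\kappa\bar\sigma^2}\ \log^{5/2}\Xi\Big)$$
*rounds. With probability at least $1-\delta$, its output $w$ and the dual vector $\alpha_i=-\phi_i'(x_i^Tw)$ satisfy $\mathcal P(w)-\mathcal D(\alpha)\le\epsilon$.*

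**Theorem 5 (Lipschitz loss).** *Suppose that the losses are $L$-Lipschitz and the placement has $(p,B,\sigma_0^2)$-coverage. Applied to smoothed losses, Algorithm 2 reaches duality gap $\epsilon$ for the original problem, with probability at least $1-\delta$, in*
$$\tilde O\Big(B\sqrt{1+\frac{L^2\bar\sigma^2}{\lambda\epsilon}}\Big)$$
*rounds.*

We next consider learning. Machine $c$ has its own distribution $\mathcal Z_c$ over examples $(x,\phi)$. The risk is $\mathcal R(w)=\mathbb E\,\phi(x^Tw)$ under the mixture $\mathcal Z=\frac1C\sum_c\mathcal Z_c$. Each of $n$ independent examples arrives at a uniformly random machine $c$ and is drawn from $\mathcal Z_c$. The notation $\tilde O_\rho$ also hides a polynomial in $\rho$.

**Theorem 6 (Learning under distribution shift).** *Suppose that the losses are $L$-Lipschitz, that $1/\rho\le d\mathcal Z_1/d\mathcal Z\le\rho$, and that $n\ge4\rho C^2$. For every $W>0$ and every integer $1\le M\le C$, there is a method whose output satisfies*
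$$\mathbb E\,\mathcal R(w)\le\min_{\|u\|\le W}\mathcal R(u)+O\big(LW/\sqrt n\big).$$
*It uses $\tilde O_\rho(\sqrt{MC})$ rounds and expected parallel time $\tilde O_\rho(n/\sqrt{MC})$.*

## 6 Guarantees and Speedups for Specific Placements

**Bounded bias.** Suppose that $\frac1{\rho C}\le\pi_{1,i}\le\frac\rho C$ for all $i$, and that $n\ge\rho C$. Take $A=\{1\}$, $p=\frac1{\rho C}$, $B=\lceil\rho^2\rceil$ and $\sigma_0=0$. For smooth and Lipschitz losses respectively, the numbers of rounds are

$$\tilde O_\rho\Big(1+\sqrt{\frac{\kappa C}{n}}\Big)\qquad\text{and}\qquad\tilde O_\rho\Big(1+\sqrt{\frac{L^2C}{\lambda\epsilon n}}\Big). \tag{6}$$

If $\kappa\le n/C$ and the loads are balanced, there are polylogarithmically many rounds and the parallel time is $\tilde O_\rho(n/C)$. This is a linear speedup over serial SDCA.

**Partial shuffling.** An adversary divides the data equally among the machines. Each example is then moved, with probability $1/\rho$, to a uniformly random machine. The moved examples are not marked. Similar partitions are common in federated learning experiments [18]. Here the probabilities on a single machine vary by a factor of about $\rho C$, so we let every machine lead. With $p=\frac1{\rho C}$, $B=\lceil\rho\rceil$ and $\sigma_0=0$, we need
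$$\tilde O_\rho\Big(1+\sqrt{\kappa C/n+\kappa/\sqrt n}\Big)$$
rounds. In the regime $\kappa=\Theta(\sqrt n)$ discussed in [1], this is polylogarithmic for up to $\sqrt n$ machines, again with linear speedup.

**A fixed partition.** Take $A=\{1\}$, $p=B=1$ and $\sigma_0=\sigma$. The bound becomes $\tilde O(1+\sqrt{\kappa(\sigma^2+1/n)})$, the accelerated form of the full-batch bound in [1].

**SVMs at statistical accuracy.** For $L,W=O(1)$, the natural choice is $\lambda,\epsilon=\Theta(1/\sqrt n)$. The guarantee of [1] is then at least of order $\sigma^2n$ rounds, or $\sigma\sqrt n$ after acceleration. Theorem 6 with $M=1$ gives $\tilde O_\rho(\sqrt C)$ rounds. With $M=C$ it gives linear speedup in $\tilde O_\rho(C)$ rounds. Both bounds depend on $n$ only through logarithms.

## 7 Comparison with Other Methods

We state lower bounds for a class of methods modeled on [7], with unlimited local computation. Given a set $Z$ of coordinates, call example $i$ *active* if $\phi_i'(0)\ne0$ or if the support of $x_i$ meets $Z$. A machine *extends* $Z$ by adding the supports of its own active examples.

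A method is *support-respecting* if each vector that a machine sends or outputs is supported on a set obtained by repeatedly extending the union of the supports of all earlier messages. It is a *mini-batch method* if one extension per round suffices.

Mini-batch SDCA and accelerated mini-batch gradient methods are mini-batch methods. Started from zero, CoCoA+ with local SDCA, DANE and ADMM are support-respecting. So is Algorithm 2, because its rounding maps zero to zero. Methods that ship arbitrary raw examples lie outside the class.

**Theorem 7.** *Let $C\ge2$, let $k$ be an integer with $4/\kappa\le k/n\le\kappa^{-1/3}$, and let $d=\lfloor\frac12\sqrt{\kappa k/n}\rfloor$. There is a least-squares instance in $\mathbb R^d$ with the following properties. Suppose that a support-respecting method outputs a $(1/\kappa)$-suboptimal point after $t$ rounds.*

1. *For uniform placement, on an event of probability at least $1/2$, we must have $t+1\ge d/\lceil\log_2(2Cd)\rceil$.*
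2. *For some fixed partition with $(1,1,k/n)$-coverage on $\{1\}$, we must have $t+1\ge d$.*
3. *Suppose that the placement probabilities depend only on a type in $\{1,\dots,q\}$, and that every machine has probability zero for some type. Then types can be assigned so that we must have $t+1\ge d/q$.*
4. *For a mini-batch method and any placement, we must have $t+1\ge d$.*

Part 1 with $k=\lfloor C/2\rfloor$ is a version of the bound in [6] for linear predictors. Within this class, it shows that the smooth rate in (6) is optimal up to logarithms for constant $\rho$ and $\kappa\le(n/C)^3$. Part 2 shows that the term $\sqrt{\kappa\sigma_0^2}$ is needed for $\sigma_0^2\le\kappa^{-1/3}$.

By part 4, mini-batch methods need $\Omega(\kappa^{1/3})$ rounds in cases where (6) is polylogarithmic. Local SDCA steps thus give an exponential saving on biased partitions. By contrast, the CoCoA+ guarantee is at least of order $\kappa\sigma^2$ even with exact local solves [1].

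**Corollary 8 (Dichotomy).** *Fix $C$, a finite set of types, and the probability that each type goes to each machine. Let $\kappa=n\to\infty$ and $\epsilon=1/n$. If some machine receives every type with positive probability, then $\operatorname{polylog}(nd)$ rounds suffice for all smooth instances. Otherwise, support-respecting methods need $\Omega(n^{1/3})$ rounds on some instance.*

In the first case, apply Theorem 4 with that machine as the only lead, with $p$ its smallest probability and $B=\lceil1/p\rceil$. In the second case, apply part 3 of Theorem 7 with $k=\lfloor n^{2/3}\rfloor$.

We have not determined the best dependence on $B$. We also do not know whether the last term of (1) is necessary.

## References

[1] M. Takáč, P. Richtárik, N. Srebro. Distributed mini-batch SDCA. arXiv:1507.08322, 2015.

[2] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

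[3] C. Ma, V. Smith, M. Jaggi, M. Jordan, P. Richtárik, M. Takáč. Adding vs. averaging in distributed primal-dual optimization. *ICML*, 2015.

[4] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

[5] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[6] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

[8] X. Jiang, A. Rodomanov, S. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.

[9] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

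[10] O. Shamir, N. Srebro, T. Zhang. Communication efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[11] Y. Zhang, L. Xiao. Communication-efficient distributed optimization of self-concordant empirical loss. arXiv:1501.00263, 2015.

[12] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

[13] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

[14] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[15] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.

[16] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. Preprint, 2025.

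[17] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

[18] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[19] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[20] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

## A Technical Results

**Lemma 9 (Local accuracy).** *Let $v$ be the exact solution of (3). Over the coins of SDCA, $\mathbb E\|w_{t+1}-v\|^2\le\xi^2\|g\|^2/\mu^2$.*

*Proof.* We use the following result of [2]. On an instance of (P) with $N$ examples and condition number $\kappa'$, each SDCA step multiplies the expected dual suboptimality by at most $1-1/(N+\kappa')$.

Let $N=|S_t\cup U_t|$. If $N=0$, the solution $w_t-g/\mu$ is explicit. Otherwise substitute $w'=w-w_t+g/\mu$. Up to a constant, (3) becomes
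$$\sum_ia_iD_{f_i}(w,w_t)+\frac\mu2\|w'\|^2,\qquad a_i\le\omega .$$
This has the form (P), with $\kappa'\le N\omega/(\mu\gamma)\le N$ by (2).

Each loss has minimum zero, so the dual value at zero is $0$. The primal value at $w=w_t$ is $\|g\|^2/(2\mu)$, and this bounds the initial dual suboptimality. The prescribed number of steps reduces it by a factor $\xi^2$ in expectation. Finally, the Lagrangian is $\mu$-strongly convex in $w'$, so the dual suboptimality is at least $\frac\mu2\|w_{t+1}-v\|^2$. ∎

The next lemma is the accelerated method of [19], with a bias term added.

**Lemma 10.** *Let $E$ be convex and $\ell$-smooth, and let $\mathcal B$ be a ball of radius $r$ with center $m_0=\bar y_0$. Put $A_k=k(k+1)/2$ and $\Gamma=4\ell+VR^{3/2}/r$. For $k=1,\dots,R$ let*
$$y_k=\frac{A_{k-1}\bar y_{k-1}+km_{k-1}}{A_k},\qquad m_k=\Pi_{\mathcal B}\Big(m_{k-1}-\frac k\Gamma g_k\Big),\qquad\bar y_k=\frac{A_{k-1}\bar y_{k-1}+km_k}{A_k},$$
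*where $g_k=\nabla E(y_k)+e_k$. If $\mathbb E\|e_k\|^2\le V^2$ and $\|\mathbb E[e_k\mid\text{past}]\|\le\beta$, then*
$$\mathbb E\,E(\bar y_R)-\min_{\mathcal B}E\le\frac{4\ell r^2}{R^2}+\frac{3Vr}{\sqrt R}+2\beta r .$$
*If $\|e_k\|\le V=\beta$ always, the bound holds without the expectation.*

*Proof.* Fix $u\in\mathcal B$ and write $s_k=\|m_k-m_{k-1}\|$. Smoothness, convexity and $k^2\le2A_k$ give
$$A_kE(\bar y_k)\le A_{k-1}E(\bar y_{k-1})+kE(u)+k\langle\nabla E(y_k),m_k-u\rangle+\ell s_k^2 .$$
The projection satisfies
$$k\langle g_k,m_k-u\rangle\le\tfrac\Gamma2\big(\|m_{k-1}-u\|^2-\|m_k-u\|^2-s_k^2\big).$$
By Young's inequality,
$$-k\langle e_k,m_k-u\rangle\le-k\langle e_k,m_{k-1}-u\rangle+\tfrac{k^2}\Gamma\|e_k\|^2+\tfrac\Gamma4s_k^2 .$$
Add these inequalities. Since $\ell\le\Gamma/4$, the terms in $s_k^2$ have a nonpositive sum. Summing over $k$ gives
$$A_R\,\mathbb E[E(\bar y_R)-E(u)]\le\Gamma r^2/2+R^3V^2/\Gamma+2A_R\beta r .$$
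Divide by $A_R\ge R^2/2$. Under the pointwise bound on $e_k$, no expectation is needed. ∎

## B Proofs

### B.1 Proof of Lemma 3

Put $\chi=2n$ and $\eta=\omega/(\mu\gamma)$. The parameter choices give

$$\max\{4\eta,\ \theta p/2,\ \xi\chi^3\}\le\frac1{144B},\qquad1+\frac1{p\nu\gamma}\le\chi. \tag{7}$$

**The conditional law of the sample.** The *history* before an iteration consists of the leads drawn so far, the earlier sampled sets, the earlier SDCA coins and the earlier choices in step 3. It determines $w_t$, because $\nabla F$ does not depend on the placement. Write $\mathbb E_t$ for the expectation given the history.

Let $s_c=(1-\theta)^{t_c}$, where $t_c$ is the number of iterations led so far by machine $c$. Since $\theta T\le1/2$, we have $s_c\in[\frac12,1]$. Given the leads, the machine and the time of use are independent across examples. So, given the history, the unused examples are still placed independently, and by Bayes' rule an unused example $i$ is on machine $c$ with probability

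$$q_{c,i}=\frac{\pi_{c,i}s_c}{\sum_{c'}\pi_{c',i}s_{c'}}\in\Big[\frac{\pi_{c,i}}2,\ 2\pi_{c,i}\Big]. \tag{8}$$

While $c$ is the lead, $q_{c,i}$ does not increase. Lemma 2 applies conditionally to $h_t$, with

$$\bar h_t=\mathbb E_th_t=\frac4{np}\sum_{i\text{ unused}}q_{c,i}f_i+\frac2n\sum_{i\in U_t}f_i+\frac\mu2\|\cdot\|^2 . \tag{9}$$

We use the same formula, with the same lead, to define $\bar h_{48B}$ at the end of an epoch.

**A good event.** Let $G_j$ be the event that at most $6\theta TBpn+T$ examples have been used after $j$ epochs. If $\iota=0$, let $G_j$ be the whole sample space instead. These events decrease with $j$. Put $G=G_K$.

Given all the leads, the final number of used examples is a sum $X$ of independent indicators. By the bound on the row means, $\mathbb EX\le\theta TBpn$. The Chernoff bound $\mathbb P(X\ge a)\le2^{-a}$ for $a\ge6\,\mathbb EX$ [20, Theorem 4.4] gives $\mathbb P(G^c)\le2^{-T}\le2^{-K}$.

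**Domination.** Consider epoch $j+1$ on the event $G_j$. We claim that $\bar h_t-2F$ is convex throughout the epoch.

By (8) and (9), every $f_i$ has weight at least $2/n$ in $\bar h_t$, unless $i\in O$ or $i$ was used by another machine. The second set is empty if $\iota=0$, and it does not change during the epoch. The sum of $\frac2nf_i$ over these exceptional examples has smoothness constant at most
$$\frac2\gamma\Big(\sigma_0^2+\iota\big(6\theta TBp+T/n\big)\Big)\le2B\nu\le\mu-2\nu ,$$
where we used (2) and $T\le1/(\theta p)$. The quadratic term of $\bar h_t-2F$ therefore absorbs this sum, which proves the claim.

**One iteration.** Put $\Phi_t=D_{\bar h_t}(z,w_t)$. Let $v$ be the exact solution of (3), and take $u=w_t$ in (4).

From $\bar h_t$ to $\bar h_{t+1}$, only the weights of examples in $S_t$ can increase. Each increases by at most $2/n=\frac{\theta p}2\omega$. Hence
$$D_{\bar h_{t+1}}(z,v)+D_{\bar h_t}(v,w_t)\le Q_{\bar h_t}(v)+\frac{\theta p}2Q_{h_t}(v).$$
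Let $\zeta=4\eta+\theta p/2\le1$. Lemma 2 and then (5) give
$$\mathbb E_t\big[D_{\bar h_{t+1}}(z,v)+D_{\bar h_t}(v,w_t)\big]\le(1+\zeta)\big(\Phi_t-D_F(z,w_t)+\mathbb E_tD_F(v,w_t)\big).$$
By domination, $D_{\bar h_t}\ge2D_F$. So

$$\mathbb E_tD_{\bar h_{t+1}}(z,v)\le(1+\zeta)\Phi_t-D_F(z,w_t). \tag{10}$$

We now account for the inexact solve. Let $e=w_{t+1}-v$ and $r=\|w_t-z\|$. All weights in (9) are at most $4/(np)$, so $\bar h_{t+1}$ is $\mu\chi$-smooth by (7). The identity in (4), applied with base point $v$, gives
$$\Phi_{t+1}\le D_{\bar h_{t+1}}(z,v)+\mu\chi\|e\|\big(\|v-z\|+\|e\|\big).$$
Strong convexity of $h_t$ and smoothness of $F$ give $\|v-w_t\|\le\|g\|/\mu\le\chi r/4$. Thus $\|v-z\|\le\frac54\chi r$. By Lemma 9, the last term has expectation at most $\frac38\xi\chi^3\mu r^2$. This is at most $\xi\chi^3\Phi_t$, since $\Phi_t\ge\mu r^2/2$. With (7) and (10),

$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1{48B}\Big)\Phi_t-D_F(z,w_t). \tag{11}$$

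**One epoch.** Condition on the history before the lead is drawn. Divide (11) by $(1+\frac1{48B})^{t+1}$ and sum over $t$. These divisors are less than $3$, so
$$\sum_{t<48B}\mathbb E\,D_F(z,w_t)\le3\,\mathbb E\,\Phi_0 .$$

Now average (9) at $t=0$ over the uniformly chosen lead. By (8) and the bound on the column means, every $f_i$ has average weight at most $8B/n$. Also $\mu\le8B\nu$. Hence $\mathbb E\Phi_0\le8B\,D_F(z,w_0)$.

The random iterate chosen in step 3 therefore has expected divergence at most $\frac12D_F(z,w_0)$. Let $Y_j$ be the value of $D_F(z,w_0)$ after $j$ epochs. We have shown that
$$\mathbb E[\mathbf 1_{G_{j+1}}Y_{j+1}]\le\mathbb E[\mathbf 1_{G_j}Y_{j+1}]\le\tfrac12\,\mathbb E[\mathbf 1_{G_j}Y_j].$$
Iterate this bound and use $\frac\nu2\|w-z\|^2\le D_F(z,w)\le\frac{\nu\chi}2\|w-z\|^2$. ∎

### B.2 Proof of Theorem 4

Define the *ideal run* of Algorithm 2 by replacing $\mathrm{Solve}(y)$ with $\operatorname{prox}(y)$ and keeping the same rounding variables. The ideal run is independent of the placement and of all coins used by Solve.

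**The ideal run converges.** The envelope $E$ is $\ell$-smooth and is minimized at $w^*$. It is strongly convex with parameter $\lambda\ell/(\lambda+\ell)\ge\lambda/2$. Rounding changes each gradient by at most $V=\ell\tau\sqrt d=\lambda2^{-J}r_0/160$.

Suppose that stage $j$ starts within distance $r=2^{-j}r_0$ of $w^*$. By Lemma 10, it ends with suboptimality at most
$$\frac{\lambda r^2}{36}+5Vr\le\frac{\lambda r^2}{16}.$$
It therefore ends within distance $r/2$ of $w^*$. By induction, the output satisfies

$$\|w-w^*\|\le2^{-J}r_0. \tag{12}$$

Every query point $y$ lies in a ball of radius at most $r_0$ that contains $w^*$. So $\|y-\operatorname{prox}(y)\|=\|\nabla E(y)\|/\ell\le2r_0$.

**The real run agrees with it.** For real $a,b$, we have $\mathbb P(\lfloor a+\upsilon\rfloor\ne\lfloor b+\upsilon\rfloor)\le|a-b|$.

For each of the $RJ$ calls, run Solve with the coins of that call on the *ideal* query point. That point is independent of the placement and of those coins, so Lemma 3 applies. The rounded answer differs from the ideal one with probability at most
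$$2^{-K}+\frac{\sqrt d}\tau\cdot2r_0\sqrt{2n}\,2^{-K/2}=2^{-K}+320\,d\,2^J\frac\ell\lambda\sqrt{2n}\,2^{-K/2}.$$
If none of these events occurs, the two runs coincide, by induction on the calls. We use a union bound, so the calls need not be independent.

By (1) and (2), $\ell/\lambda=O(1+K\kappa\bar\sigma^2)$, and $\bar\sigma^2\le3B$. Hence (12) holds with probability at least $1-\delta$ for some
$$K=O\big(J+\log(2ndB(1+\kappa)/\delta)\big).$$
The number of rounds is $2TRJ=O(BK^{3/2}J\sqrt{1+\kappa\bar\sigma^2})$. Up to this point we have used only smoothness, convexity and $r_0\ge\|w^*\|$.

**The duality gap.** For $\alpha_i=-\phi_i'(x_i^Tw)$, the Fenchel–Young equality gives
$$\mathcal P(w)-\mathcal D(\alpha)=\frac\lambda2\|w-w_\alpha\|^2=\frac{\|\nabla\mathcal P(w)\|^2}{2\lambda}.$$
The function $\mathcal P$ is $\lambda(1+\kappa)$-smooth. With $r_0=\sqrt{2/\lambda}$, (12) bounds the gap by $(1+\kappa)^24^{-J}$. Take $J=\lceil\log_2((1+\kappa)/\sqrt\epsilon)\rceil$. ∎

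### B.3 Proof of Theorem 5

Let $\phi^\gamma(a)=\min_b\{\phi(b)+(a-b)^2/(2\gamma)\}$. This function is nonnegative, convex, $L$-Lipschitz and $(1/\gamma)$-smooth. It satisfies $\phi-\gamma L^2/2\le\phi^\gamma\le\phi$, and hence $(\phi^\gamma)^*\ge\phi^*$. So the duality gap of the original problem exceeds that of the smoothed problem by at most $\gamma L^2/2$. Apply Theorem 4 with $\gamma=\epsilon/L^2$ and accuracy $\epsilon/2$. ∎

### B.4 Proof of Theorem 6

Smooth the losses with $\gamma=W/(L\sqrt n)$. This changes every risk by at most $LW/(2\sqrt n)$, so we work with the smoothed risk. Divide the sample into $M+1$ batches of size $N=\lfloor n/(M+1)\rfloor\ge\rho C$. Let $\ell_0=LM^2/(W\sqrt n)$. For a batch $S$, define
$$E_S(y)=\min_w\Big\{\frac1N\sum_{i\in S}f_i(w)+\frac{\ell_0}2\|w-y\|^2\Big\},$$
with minimizer $z_S(y)$. Then $\bar E=\mathbb E\,E_S$ is convex and $\ell_0$-smooth, and $\bar E\le\mathcal R$.

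**Stability.** Replacing one example changes the objective by a $(2L/N)$-Lipschitz function. It therefore moves $z_S(y)$ by at most $2L/(\ell_0N)$. By the Efron–Stein inequality, the unbiased estimate $\ell_0(y-z_S(y))$ of $\nabla\bar E(y)$ has variance at most $2L^2/N$. Exchanging each example with an independent copy, as in [14, 15], gives

$$\mathbb E\,\mathcal R(z_S(y))\le\bar E(y)+\frac{2L^2}{\ell_0N}. \tag{13}$$

**Computing $z_S(y)$.** After a shift by $y$, this is a problem of the form (P) with $N$ examples. Its condition number is $1/(\ell_0\gamma)=n/M^2$, and we may take $r_0=L/\ell_0$.

Condition on the examples of a fresh batch. By Bayes' rule their machines are independent, and $\pi_{1,i}$ equals $\frac1C\,d\mathcal Z_1/d\mathcal Z$ evaluated at example $i$. This is the bounded-bias placement of Section 6.

Apply (12) with $2^{-J}\le1/(2n)$ and failure probability $1/(8n^2)$. Then project the answer onto the ball of radius $r_0$ about $y$. The result $\hat z$ satisfies
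$$\mathbb E\|\hat z-z_S(y)\|^2\le\frac{L^2}{\ell_0^2n^2}.$$
This takes $\tilde O_\rho\big(1+\sqrt{(n/M^2)C/N}\big)=\tilde O_\rho(\sqrt{C/M})$ rounds.

**The outer loop.** Run Lemma 10 on $\bar E$ for $M$ steps, on the ball of radius $W$ about the origin. At each step, use a new batch and the estimate $\ell_0(y-\hat z)$. The hypotheses hold with $V^2=6L^2/N$ and $\beta=L/n$. Hence
$$\mathbb E\,\bar E(\bar y_M)-\min_{\|u\|\le W}\mathcal R(u)\le\frac{4\ell_0W^2}{M^2}+\frac{3\sqrt6\,LW}{\sqrt{NM}}+\frac{2LW}n=O\Big(\frac{LW}{\sqrt n}\Big).$$
Output the approximation $\hat z$ of $z_S(\bar y_M)$ computed from the last batch. By (13) and the Lipschitz property, this adds at most $2L^2/(\ell_0N)+L^2/(\ell_0n)=O(LW/\sqrt n)$ to the risk.

There are $M+1$ solves, so the number of rounds is $\tilde O_\rho(\sqrt{MC})$. The largest load within a batch has expectation $O(N/C+\log C)$. The expected parallel time is therefore $\tilde O_\rho(\sqrt{MC}\cdot N/C)=\tilde O_\rho(n/\sqrt{MC})$. ∎

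### B.5 Proof of Theorem 7

Let $s=k/n$. The hypotheses give $d\ge1$ and $kd\le n$. The instance has $k$ copies of each of $d$ *links*:

- Link $1$ has $x=e_1/\sqrt2$ and $\phi(a)=(a-\sqrt{2\gamma})^2/(2\gamma)$.
- Link $j\ge2$ has $x=(e_j-e_{j-1})/\sqrt2$ and $\phi(a)=a^2/(2\gamma)$.

The remaining examples have $x=0$ and $\phi(a)=a^2/(2\gamma)$. With $w=2\sqrt\gamma\,u$ and $u_0=1$,
$$\mathcal P(w)=s\sum_{j=1}^d(u_j-u_{j-1})^2+\frac2\kappa\sum_{j=1}^du_j^2 .$$

The all-ones vector has value $2d/\kappa\le s/(2d)$. If $u_d=0$, the value is at least $s/d$ by the Cauchy–Schwarz inequality. The difference is at least $s/(2d)\ge\sqrt{s/\kappa}\ge2/\kappa$. So a $(1/\kappa)$-suboptimal point has a nonzero last coordinate.

Suppose that all messages so far are supported on $\{1,\dots,j\}$. A machine can reach coordinate $j+g$ only if it holds each of the links $j+1,\dots,j+g$. So if no machine holds more than $g$ consecutive links, then $t$ rounds and a final local computation reach at most $(t+1)g$ coordinates. It remains to bound $g$ in each case.

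1. We take $k\le C/2$ here; this is the range in which part 1 is asserted. A given machine holds a given link with probability at most $k/C\le1/2$, independently across links. So some machine holds $g=\lceil\log_2(2Cd)\rceil$ consecutive links with probability at most $Cd\,2^{-g}\le1/2$.
2. Put the odd links on machine 1 and the even links on machine 2. Then $g=1$. The even links are orthonormal and each has $k$ copies, so $\sigma_0^2=k/n$ is a valid bound.
3. Assign types to the links cyclically. Any $q$ consecutive links include every type, so no machine holds all of them.
4. A single extension advances the support by at most one coordinate, whatever the placement. ∎
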